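# A Sharp Load Threshold for Strongest-First NOMA to Outperform CDMA in Mean-Field Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uplink power control by a continuum of selfish users, each maximizing its rate minus a linear power cost. The main theorem of Wu, Wu, Huang and Shi states that, for loads $\alpha<1$ and perfect cancellation, NOMA has higher equilibrium welfare than CDMA. We determine the exact range of this comparison. Suppose that the strongest user is decoded first, a fraction $\eta\in(0,1]$ of each decoded signal is cancelled, and not all users are silent. For every load we find the exact worst-case ratio between the utility lost by users whom NOMA hurts and the utility gained by the others. With perfect cancellation, NOMA is strictly better for all fading laws and power ranges if and only if $\alpha\le\sqrt2-1+\ln(1+\sqrt2)\approx1.2956$. For every $\eta$ the threshold is explicit and exceeds $1$. If the comparison must hold for all decoding orders, the threshold is exactly $\eta$. If the weakest user is decoded first and users may switch off, NOMA is better at every load.

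## I. Introduction

Power control trades data rate against energy. When users set their own powers, each responds to the interference created by the rest, and the operating point is an equilibrium of a game. Alpcan et al. [3] studied this game for code-division multiple access (CDMA) with logarithmic utilities and linear prices. Huang, Caines and Malhamé [4] brought mean-field methods to large power control problems.

Non-orthogonal multiple access (NOMA) uses successive interference cancellation (SIC). At fixed powers this helps everyone, but users adjust their powers to the receiver. For energy-efficiency utilities, Bonneau et al. [5] derived non-atomic SIC equilibria. For the same type of utility, Lasaulce et al. [6] showed that every user prefers SIC when the power limits are inactive, and that welfare is maximized by decoding in increasing order of rate-weighted gain. Dinitz and Parter [7] showed that cancellation can worsen equilibria in a multi-receiver game with success-or-failure payoffs.

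The closest work is that of Wu, Wu, Huang and Shi [1], [2], whose model we use. They prove uniqueness of the CDMA and NOMA equilibria for loads $\alpha<1$. Their main theorem [1, Theorem 3] states that NOMA then has strictly higher welfare, assuming perfect cancellation and strongest-first decoding. They expect the comparison to survive without these two assumptions whenever an equilibrium exists [2, Remark 3]. We know of no quantitative version of their theorem and no extension to overloaded systems.

An extension faces two difficulties:

1. Users who benefit from cancellation raise their powers, and this can hurt the users decoded before them. Gains must therefore be weighed against losses.
2. A sharp bound must cover all fading laws and both power limits, although the equilibria have no closed form.

Our contributions are the following. Each assumes that a positive fraction of users transmit.

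1. **A sharp comparison at every load.** For strongest-first decoding with cancellation efficiency $\eta$, the total loss is less than $\eta^{-2}\Lambda(\eta\alpha)$ times the total gain, where $\Lambda$ is explicit. The factor is best possible for every $\alpha$ and $\eta$ (**Theorem 3**). This gives the exact load up to which NOMA is always better (**Corollary 1**).
2. **The role of the decoding order.** Over arbitrary orders the sharp factor is $\alpha/\eta$. For weakest-first decoding with zero minimum power it is at most $1/(1+\eta)$ (**Theorem 4**). Thus, for $\alpha<1$, either assumption of [1] can be dropped, but not both together.
3. **The size of the reversal.** Take perfect strongest-first cancellation and zero minimum power. The worst-case ratio of CDMA welfare to NOMA welfare grows linearly in $\alpha$ (**Proposition 1**). Under Rayleigh fading with an inactive power cap, the ratio is asymptotic to $8\pi^{-2}\ln\alpha$ (**Proposition 2**).

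Sections II and III set up the channel and the game. Sections IV and V describe the equilibria. Section VI contains the welfare comparison, Section VII treats heavy loads, and Section VIII gives examples. Section IX concludes.

*Notations:* We write $y_+=\max\{y,0\}$ and $[y]_a^b=\min\{b,\max\{a,y\}\}$. Derivatives of absolutely continuous functions are taken almost everywhere (a.e.).

## II. Preliminaries on the uplink channel

There are $N$ users with signatures of length $n_s$, and the load is $\alpha=N/n_s$. User $i$ has squared channel gain $\theta_i$ and transmits with power $a_i$. The noise level is $N_0>0$.

Random signatures have mean squared cross-correlation $1/n_s$ regardless of $N$. The matched-filter interference model of [1] is therefore meaningful for every $\alpha>0$; see [8].

Under SIC we let a fraction $1-\eta$ of each decoded signal's power remain, as in the residual interference model of [9]. User $i$ then faces the interference plus noise

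$$
N_0+\frac{\alpha}{N}\sum_{j\text{ decoded after }i}\theta_ja_j+(1-\eta)\frac{\alpha}{N}\sum_{j\text{ decoded before }i}\theta_ja_j .
$$

CDMA is the case $\eta=0$, and the NOMA receiver of [1] is the case $\eta=1$. Below, NOMA means any $\eta\in(0,1]$. As in [1], cancellation does not depend on decoding outcomes, and we work in the limit $N\to\infty$.

## III. Problem formulation: the aggregative game

### A. Players and decoding orders

The gain $\theta>0$ has a density and a finite mean. Powers lie in $[E_{\min},E_{\max}]$, where $0\le E_{\min}<E_{\max}<\infty$. A user facing interference plus noise $s$ has utility

$$
\log_2(1+\theta a/s)-\beta a,\qquad\beta>0 .
$$

We index users by a position $t\in(0,\alpha)$, with larger positions decoded earlier. A *decoding order* is a one-to-one Borel map $\vartheta:(0,\alpha)\to(0,\infty)$ that carries the uniform law to the law of $\theta$. It is *strongest-first* if $\vartheta$ is increasing and *weakest-first* if $\vartheta$ is decreasing. Put

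$$
c=\frac1{\beta\ln2},\qquad x(t)=c\,\vartheta(t),\qquad \ell=\frac{E_{\min}}c,\qquad h=\frac{E_{\max}}c .
$$

We call any positive integrable function $x$ on $(0,\alpha)$ a *profile*. A profile is *admissible* if it comes from a density and a decoding order as above. Other profiles serve only as intermediate steps in constructions.

### B. Utilities and solution concept

In terms of the received power $q=\theta a\in[\ell x,hx]$, the utility multiplied by $\ln 2$ is $\ln(1+q/s)-q/x$. Let $V(x,s)$ be its maximum over $q$.

**Lemma 1.** *The unique maximizer is*

$$
R(x,s)=[x-s]_{\ell x}^{hx}.\tag{1}
$$

*It is nondecreasing in $x$, and nonincreasing and $1$-Lipschitz in $s$. In particular, $s+R(x,s)$ is nondecreasing in $s$. Moreover,*

$$
V(x,s_1)-V(x,s_2)=\int_{s_1}^{s_2}\frac{R(x,s)}{s\,(s+R(x,s))}\,ds .\tag{2}
$$

*Proof.* The objective is strictly concave, and its derivative in $q$ vanishes at $x-s$. This gives (1) and the stated properties of $R$. Since the objective is smooth and has a unique maximizer on a fixed compact interval, the envelope theorem gives $\partial_sV=1/(s+R)-1/s$. Integration yields (2). ∎

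A *strategy* is a measurable function $q$ with $\ell x\le q\le hx$. It generates the interference plus noise

$$
I(t)=N_0+\int_0^tq+(1-\eta)\int_t^\alpha q .\tag{3}
$$

It is a *mean-field equilibrium* if $q(t)=R(x(t),I(t))$ for all $t$. For CDMA, and for strongest-first NOMA with $\eta=1$, this is the definition in [1].

Multiplying $x$, $N_0$, $q$ and $I$ by a common positive constant preserves equilibria and utilities.

**Assumption 1.** Either $E_{\min}>0$, or $x>N_0$ on a set of positive measure.

If this fails, almost all users are silent under both protocols and both welfares vanish. Assumption 1 is in force from Section VI on.

## IV. CDMA power game

Under CDMA all users face the same interference, so the equilibrium condition is a scalar equation.

**Theorem 1.** *For every $\alpha>0$ and every profile, CDMA has a unique equilibrium $\bar q(t)=R(x(t),\bar I)$, where $\bar I$ is the unique solution of*

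$$
\bar I=N_0+\int_0^\alpha R(x(t),\bar I)\,dt .\tag{4}
$$

*Proof.* See Appendix A. ∎

By (4), Assumption 1 is equivalent to $\int_0^\alpha\bar q>0$.

## V. NOMA power game

The contraction argument in [1] needs $\alpha<1$. A standard shooting argument removes this restriction.

**Theorem 2.** *For every $\alpha>0$, $\eta\in(0,1]$ and profile, NOMA has a unique equilibrium $q(t)=R(x(t),I(t))$. Here $I$ is the unique absolutely continuous solution of*

$$
I'=\eta R(x,I),\qquad I(\alpha)=N_0+\int_0^\alpha R(x,I).\tag{5}
$$

*Proof.* See Appendix A. ∎

## VI. Welfare comparison between CDMA and NOMA

Define the equilibrium welfares

$$
J_{\rm C}=\int_0^\alpha V(x(t),\bar I)\,dt,\qquad J_{\rm N}=\int_0^\alpha V(x(t),I(t))\,dt .
$$

They are finite because $|V(x,s)|\le h+hx/s$. They equal the welfares of [1] multiplied by $\alpha\ln2$, a factor that affects no comparison or ratio.

Let $\delta(t)=V(x(t),I(t))-V(x(t),\bar I)$. The *total gain* and *total loss* are

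$$
G=\int_0^\alpha\delta_+,\qquad L=\int_0^\alpha(-\delta)_+,
$$

so that $J_{\rm N}-J_{\rm C}=G-L$.

**Lemma 2.** *Fix all data except the profile. Then $J_{\rm C},J_{\rm N},G,L$ are continuous, in the supremum norm, at every profile that is bounded and bounded away from zero.*

*Proof.* See Appendix B. ∎

### A. Winners and losers

The NOMA interference is nondecreasing in $t$, so one position separates winners from losers. The next lemma ties the winners' extra power to the losers' original power.

**Lemma 3.** *Scale so that $\bar I=1$. Then $G>0$. If $L>0$, there is $\tau\in(0,\alpha)$ with $I(\tau)=1$, $G=\int_0^\tau\delta$ and $L=-\int_\tau^\alpha\delta$. Put $r=1-I$, $w=q-\bar q$, and*

$$
D=\int_0^\tau w,\qquad B=\int_\tau^\alpha\bar q,\qquad C=\int_\tau^\alpha(\bar q-q)\ge0 .
$$

*Then*

$$
D=\eta B+(1-\eta)C,\tag{6}
$$

$$
0\le w\le r\le1\quad\text{and}\quad\delta\ge\frac{\bar q\,r+w^2/2}{1+\bar q}\qquad\text{on }(0,\tau),\tag{7}
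$$

$$
-\delta\le\frac{\bar q\,(I-1)}{1+\bar q}\quad\text{on }(\tau,\alpha),\qquad\int_\tau^\alpha\bar q\,(I-1)\le\frac{D^2}{2\eta}.\tag{8}
$$

*Proof.* If $I(0)\ge1$, then $q\le\bar q$ everywhere. This gives $I(0)\le N_0+(1-\eta)\int_0^\alpha\bar q<1$, a contradiction. Hence $U=\{t:I(t)<1\}$ is an interval containing $0$.

Suppose that $q=0$ a.e. on $U$. Then $I$ is constant on $U$, so $U=[0,\alpha]$ and $\bar q\le q=0$ a.e., contrary to Assumption 1. Thus $q>0$ on a subset of $U$ of positive measure. There $\delta>0$ by (2), so $G>0$.

If $L>0$, then $I$ exceeds $1$ somewhere. Let $\tau$ be the first position where $I=1$. By (2), $\delta\ge0$ before $\tau$ and $\delta\le0$ after it. Subtracting (4) from (3) at $t=\tau$ gives $0=D+(1-\eta)(B-C)-B$, which is (6).

Let $t<\tau$. Lemma 1 gives $0\le w\le r$ and, for $s\in[I(t),1]$,

$$
R(x,s)\ge\bar q+\big(w-(s-I)\big)_+,\qquad s\,(s+R(x,s))\le1+\bar q .
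$$

Substitution in (2) proves (7).

Let $t>\tau$. For $s\in[1,I(t)]$ we have $R(x,s)\le\bar q$ and $s(s+R(x,s))\ge1+\bar q$. This gives the first part of (8). Finally, $I(t)-1\le\eta\int_\tau^t\bar q$, so the integral in (8) is at most $\eta B^2/2$. By (6), $\eta B\le D$. ∎

### B. An integral inequality

Put $s_0=\ln(1+\sqrt2)$, so that $\sinh s_0=1$ and $\cosh s_0=\sqrt2$. Define the continuous, strictly increasing function

$$
\Lambda(T)=\begin{cases}2-\dfrac2{\cosh T},&0\le T\le s_0,\\[2mm] T-s_0+2-\sqrt2,&T\ge s_0.\end{cases}\tag{9}
$$

**Lemma 4.** *Let $T>0$ and $z\ge0$. Suppose that $\omega\in L^2(0,T)$ satisfies $0\le\omega(s)\le z+\int_0^s\omega$ a.e. Then*

$$
\Big(\int_0^T\omega\Big)^2\le\Lambda(T)\Big(z^2+\int_0^T\omega^2\Big).
$$

*Equality holds for $z=1$ and $\omega(s)=e^{\min\{s,s_0\}}$.*

*Proof.* Let

$$
\sigma=\min\{T,s_0\},\qquad k=\frac{1-e^{-\sigma}}{\cosh\sigma},\qquad\mu(s)=e^{-s}-k\sinh s .
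$$

The function $\mu$ is decreasing, and $\mu(\sigma)=e^{-\sigma}[1-(e^\sigma-1)\tanh\sigma]$. The product $(e^\sigma-1)\tanh\sigma$ increases with $\sigma$ and equals $1$ at $s_0$. Hence $\mu\ge0$ on $[0,\sigma]$. Also,

$$
\int_s^\sigma\mu=e^{-s}-1+k\cosh s .
$$

It follows that $\int_0^\sigma\mu=k$ and $1-\mu(s)+\int_s^\sigma\mu=ke^s$. By the hypothesis and Fubini's theorem,

$$
\begin{aligned}
\int_0^T\omega&\le\int_0^T\omega+\int_0^\sigma\mu(s)\Big(z+\int_0^s\omega-\omega(s)\Big)ds\\
&=kz+\int_0^\sigma ke^s\omega(s)\,ds+\int_\sigma^T\omega .
\end{aligned}
$$

Apply the Cauchy–Schwarz inequality in $\mathbb R\oplus L^2(0,T)$. The coefficient vector has squared norm

$$
k^2\,\frac{1+e^{2\sigma}}2+T-\sigma=2-\frac2{\cosh\sigma}+T-\sigma=\Lambda(T).
$$

For the stated pair $(z,\omega)$, the constraint is tight on $[0,\sigma]$. The pair is also $1/k$ times the coefficient vector, because $ke^{s_0}=1$ when $T\ge s_0$. Both inequalities are therefore equalities. ∎

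### C. Strongest-first decoding

**Theorem 3 (Sharp loss-to-gain ratio).** *Let $\alpha>0$ and $\eta\in(0,1]$. Under Assumption 1 and strongest-first decoding,*

$$
L<\frac{\Lambda(\eta\alpha)}{\eta^2}\,G .\tag{10}
$$

*The factor is best possible. For $E_{\min}=0$ and any fixed $\beta,E_{\max},N_0$, it is the supremum of $L/G$ over fading laws with a bounded, compactly supported density.*

*Proof.* **Step 1: the bound.** Scale so that $\bar I=1$. Since $G>0$, we may assume $L>0$ and use Lemma 3. Put $\kappa=\bar q(\tau)$ and $A=\int_0^\tau\bar q$.

The function $\bar q$ is nondecreasing, so $\bar q\ge\kappa$ on $(\tau,\alpha)$. By (8),

$$
2(1+\kappa)L\le D^2/\eta .\tag{11}
$$

On $(0,\tau)$ we have $\bar q\le\kappa$ and

$$
r(t)=\eta\int_t^\tau(\bar q+w).\tag{12}
$$

In particular $r(t)\ge\eta\int_t^\tau\bar q$, so $\int_0^\tau\bar q\,r\ge\eta A^2/2$. By (7),

$$
2(1+\kappa)G\ge\eta A^2+\int_0^\tau w^2 .\tag{13}
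$$

Equations (7) and (12) also give $w(t)\le\eta A+\eta\int_t^\tau w$. Lemma 4 therefore applies with $T=\eta\tau$, $z=\eta A$ and $\omega(s)=w(\tau-s/\eta)$. It yields

$$
\eta^2D^2\le\Lambda(\eta\tau)\Big(\eta^2A^2+\eta\int_0^\tau w^2\Big).
$$

Together with (11) and (13), this gives $L\le\eta^{-2}\Lambda(\eta\tau)G$. Since $\tau<\alpha$ and $G>0$, (10) follows.

**Step 2: prescribing equilibria.** From now on let $E_{\min}=0$. Suppose that $x$, $I$, $q=R(x,I)$ and $\bar q=R(x,1)$ satisfy

$$
I'=\eta q,\qquad I(\alpha)-1=\int_0^\alpha(q-\bar q),\qquad\int_0^\alpha\bar q<1 .\tag{14}
$$

Set $N_0=1-\int_0^\alpha\bar q$. By Theorems 1 and 2, the equilibrium interference is $1$ under CDMA and $I$ under NOMA.

We take $x=1+\varepsilon y$ and $I=1+\varepsilon v$ with $y,v$ bounded. For small $\varepsilon$ the power cap is inactive. Hence $q=\varepsilon(y-v)_+$, $\bar q=\varepsilon y_+$ and, uniformly in $t$,

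$$
V(x,I)=\frac{\varepsilon^2}2(y-v)_+^2+O(\varepsilon^3),\qquad
\frac\delta{\varepsilon^2}\to\delta_0:=\frac{(y-v)_+^2-y_+^2}2 .\tag{15}
$$

**Step 3: a short final block.** Let $b=\alpha-m$ with $m>0$ small. Suppose that the construction has been made on $(0,b)$, with $v(b)\in\{-1,0\}$ and

$$
D_0:=\varepsilon^{-1}\int_0^b(q-\bar q)>0 .
$$

On $(b,\alpha)$ let $y$ equal a constant $Y>0$, and let $v$ solve $v'=\eta(Y-v)$. Then $v$ increases and stays below $Y$. The terminal condition in (14) becomes

$$
v(\alpha)+\int_b^\alpha v=D_0 .
$$

The left side is affine and strictly increasing in $Y$, and it is nonpositive at $Y=0$. So exactly one $Y>0$ satisfies the condition.

Since $-1\le v\le v(\alpha)$ on the block, we have $v(\alpha)-m\le D_0\le(1+m)v(\alpha)$. For bounded $D_0$ this gives $v(\alpha)=D_0+O(m)$. Moreover, $\delta_0=-vv'/\eta-v^2/2$ on the block. Therefore

$$
\int_b^\alpha(\delta_0)_+=\frac{v(b)^2}{2\eta}+O(m),\qquad\int_b^\alpha(-\delta_0)_+=\frac{D_0^2}{2\eta}+O(m).\tag{16}
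$$

**Step 4: the extremal family.** Let $\omega(s)=e^{\min\{s,s_0\}}$. For $t\in(0,b)$ put $s=\eta(b-t)$ and

$$
v(t)=-1-\int_0^s\omega,\qquad y(t)=v(t)+\omega(s)=-e^{s_0}(s-s_0)_+ .
$$

On this interval $y\le0$, $v'=\eta(y-v)$ and $\delta_0=\omega(s)^2/2$. Also $v(b)=-1$ and $D_0=\eta^{-1}\int_0^{\eta b}\omega$.

Append the block of Step 3. Let $\varepsilon\to0$ and then $m\to0$. By (16) and the equality case of Lemma 4,

$$
\frac LG\longrightarrow\frac{\eta^{-2}\big(\int_0^{\eta\alpha}\omega\big)^2}{1+\int_0^{\eta\alpha}\omega^2}=\frac{\Lambda(\eta\alpha)}{\eta^2}.
$$

Each of these profiles is nondecreasing and piecewise affine. Adding $\rho t$, with $\rho>0$, gives the strongest-first profile of a bounded, compactly supported density. By Lemma 2, the resulting change in $L/G$ tends to $0$ as $\rho\to0$. A final rescaling gives any prescribed $N_0$. ∎

**Corollary 1 (Exact load threshold).** *Let*

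$$
\alpha^*(\eta)=\begin{cases}\dfrac1\eta\operatorname{arcosh}\dfrac2{2-\eta^2},&\eta^2\le2-\sqrt2,\\[3mm]\eta+\dfrac{s_0+\sqrt2-2}\eta,&\eta^2\ge2-\sqrt2.\end{cases}
$$

*Under Assumption 1 and strongest-first decoding, $J_{\rm N}>J_{\rm C}$ whenever $\alpha\le\alpha^*(\eta)$. For every $\alpha>\alpha^*(\eta)$ there is an admissible instance with $E_{\min}=0$ and $J_{\rm N}<J_{\rm C}$. Moreover, $\alpha^*(\eta)>1$, $\lim_{\eta\to0}\alpha^*(\eta)=1$, and*

$$
\alpha^*(1)=\sqrt2-1+\ln(1+\sqrt2).
$$

*Proof.* The number $\alpha^*(\eta)$ solves $\Lambda(\eta\alpha)=\eta^2$, so both comparisons follow from Theorem 3. From (9), $\Lambda'(T)<2T$ for $T>0$, and $\Lambda(T)\sim T^2$ as $T\to0$. The first fact gives $\Lambda(\eta)<\eta^2$, hence $\alpha^*(\eta)>1$. The second gives the limit. ∎

**Remark 1.** The proof of [1, Theorem 3] uses $\alpha<1$ only for existence and uniqueness, so it might appear to extend to all loads. Corollary 1 shows that it cannot. That proof lowers a relaxed interference variable on a set $M_2$ and checks feasibility only on $M_2$. However, the users in $M_2$ then raise their powers, which can violate the constraint of a stronger user outside $M_2$. Our proof does not use this step, and it confirms the conclusion of [1] for $\alpha<1$ under Assumption 1.

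### D. Other decoding orders

**Theorem 4.** *Let $\alpha>0$ and $\eta\in(0,1]$, and let Assumption 1 hold.*

*(a) Every decoding order satisfies $L<(\alpha/\eta)G$, and this factor is best possible over admissible instances. Hence $J_{\rm N}>J_{\rm C}$ for all instances and all orders if and only if $\alpha\le\eta$.*

*(b) If $E_{\min}=0$, weakest-first decoding satisfies $L\le G/(1+\eta)$. Hence it gives $J_{\rm N}>J_{\rm C}$ at every load.*

*Proof.* For both bounds we may assume $\bar I=1$ and $L>0$.

(a) In (7) we have $r\ge w\ge w^2/2$, so $\delta\ge w^2/2$. The Cauchy–Schwarz inequality gives $G\ge D^2/(2\tau)$, while (8) gives $L\le D^2/(2\eta)$. Thus $L\le(\tau/\eta)G<(\alpha/\eta)G$.

For sharpness, let $E_{\min}=0$ and $b=\alpha-m$. We solve (14) with three blocks.

- On $(0,b-\varepsilon^2)$, take $x=1+\varepsilon\eta(t-b)$ and $I=x-\varepsilon$. Then $q=\varepsilon$, $\bar q=0$ and $\delta=\varepsilon^2/2+O(\varepsilon^3)$.
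- On $(b-\varepsilon^2,b)$, take $x$ equal to a constant $X$ and continue $I$ by $I'=\eta R(X,I)$. The value $I(b)$ is continuous in $X$, is below $1$ for small $X$, and tends to infinity with $X$. Choose $X$ so that $I(b)=1$. Since $R(X,I)\le X$, we have $X\ge1/\varepsilon$. On this block $0\le q-\bar q\le1-I$ and, by (2), $0\le\delta\le-\ln I$. It therefore contributes $O(\varepsilon^3)$ to both $\int(q-\bar q)$ and $\int\delta$.
- On $(b,\alpha)$, use the block of Step 3 above, with $v(b)=0$ and $D_0=b+O(\varepsilon^2)$.

For fixed $m$, the constant $Y$ stays bounded as $\varepsilon\to0$. Also $\int_0^b\bar q\le\int_0^bq=O(\varepsilon)$, so (14) holds for small $\varepsilon$. By (16), as $\varepsilon\to0$,

$$
G/\varepsilon^2\to b/2+O(m),\qquad L/\varepsilon^2\to b^2/(2\eta)+O(m).
$$

Letting $m\to0$ gives the ratio $\alpha/\eta$. The three blocks have separated ranges of $x$, so adding $\rho t$ makes the profile admissible for small $\rho>0$. Lemma 2 completes the argument.

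(b) Now $\bar q$ is nonincreasing. With $\kappa=\bar q(\tau)$, (7) gives

$$
G\ge\frac\kappa{1+\kappa}D .
$$

By (8), $D>0$, so $w(t_0)>0$ for some $t_0<\tau$. This user is below the power cap under CDMA, which means that $1-1/x(t_0)<h$. The same inequality holds for all weaker users. Hence $R(x(t),s)=(x(t)-s)_+$ for $t>\tau$ and $s\ge1$.

For these users, (2) and the bound $s(s+R)\ge1+\bar q$ give

$$
-\delta\le\frac{\bar q^2-q^2}{2(1+\bar q)}\le\frac\kappa{1+\kappa}\min\Big\{\bar q-q,\frac{\bar q}2\Big\}.
$$

Thus $L\le\frac\kappa{1+\kappa}\min\{C,B/2\}$. Finally, (6) gives $D\ge(1+\eta)\min\{C,B/2\}$. ∎

## VII. Equilibrium behavior under heavy load

In this section $\eta=1$, $E_{\min}=0$, and decoding is strongest-first. We ask how far NOMA can fall behind.

**Proposition 1 (Worst-case welfare ratio).** *In this setting, $J_{\rm C}\le\max\{1,\Lambda(\alpha)\}J_{\rm N}$. For every $\alpha\ge3/2$, some fading density and power cap give $J_{\rm C}>\frac{\alpha+1}4J_{\rm N}$. Hence the supremum of $J_{\rm C}/J_{\rm N}$ is of order $\alpha$ as $\alpha\to\infty$.*

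*Proof.* Silence is feasible, so $V\ge0$ and $G\le J_{\rm N}$. By Theorem 3, $J_{\rm C}\le J_{\rm N}+(\Lambda(\alpha)-1)G$. This proves the upper bound.

For the example, take $N_0=1$, $h=\varepsilon/(1+\varepsilon)$ and the admissible profile $x(t)=(1+\varepsilon)e^{\varepsilon t}$. The function $I(t)=e^{\varepsilon t}$ solves (5). Every user then has $V=\ln(1+\varepsilon)-\varepsilon/(1+\varepsilon)$, so $J_{\rm N}/\varepsilon^2\to\alpha/2$ as $\varepsilon\to0$.

For bounded $v$, we have $\varepsilon^{-1}R(x(t),1+\varepsilon v)\to[t+1-v]_0^1$ uniformly. By (4), the quantity $(\bar I-1)/\varepsilon$ is bounded and converges to the unique root of

$$
v=\int_0^\alpha[t+1-v]_0^1\,dt .
$$

For $\alpha\ge3/2$ this root is $\bar v=\alpha/2+1/4$. Put $T=\alpha-\bar v$ and $H(y)=\int_0^y[s]_0^1\,ds$. By (2) and $V(x,x)=0$,

$$
\frac{J_{\rm C}}{\varepsilon^2}\to\int_0^\alpha H(t+1-\bar v)\,dt=\frac16+\frac T2+\frac{T^2}2 .
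$$

Therefore $J_{\rm C}/J_{\rm N}\to(\alpha+1)/4+7/(48\alpha)$. ∎

The reversal also occurs for the fading model simulated in [1].

**Proposition 2 (Rayleigh fading).** *In the same setting, let $\theta$ be exponentially distributed and let $E_{\max}\ge1/(\beta\ln2)$. With all other parameters fixed,*

$$
\frac{J_{\rm C}}{J_{\rm N}}\sim\frac8{\pi^2}\ln\alpha\qquad(\alpha\to\infty).
$$

*Proof.* Scale so that $x$ has mean $1$. Since $h\ge1$, we have $R(x,s)=(x-s)_+$. By (2),

$$
\frac{(x-s)^2}{2x^2}\le V(x,s)\le\frac{(x-s)^2}{2s^2}\qquad(x\ge s).\tag{17}
$$

For CDMA, (4) reads $\bar I-N_0=\alpha e^{-\bar I}$, so $\bar I\sim\ln\alpha$. By (17) and dominated convergence,

$$
J_{\rm C}=\alpha e^{-\bar I}\int_0^\infty V(\bar I+y,\bar I)e^{-y}\,dy\sim\frac1{\ln\alpha}.
$$

For NOMA, put $k=\alpha-t$, so that $x=\ln(\alpha/k)$. Users with $k\ge K:=\alpha e^{-N_0}$ are silent. For the others, $q=x-I$ solves $dq/dt=1/k-q$ and vanishes at $k=K$. Hence

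$$
q=\int_k^K\frac{e^{-(j-k)}}j\,dj .
$$

As $\alpha\to\infty$, this increases to

$$
g(k):=\int_0^\infty\frac{e^{-ky}}{1+y}\,dy\le\frac1k .
$$

By Tonelli's theorem,

$$
\int_0^\infty g^2=\int_0^\infty\!\!\int_0^\infty\frac{dy\,dz}{(1+y)(1+z)(y+z)}=\int_0^\infty\frac{\ln y}{y^2-1}\,dy=\frac{\pi^2}4 .
$$

By (17), users with $k>\sqrt\alpha$ contribute at most $1/(2N_0^2\sqrt\alpha)$ to $J_{\rm N}$. For $k\le\sqrt\alpha$ and large $\alpha$, monotonicity of $I$ gives $I\ge\frac12\ln\alpha-\alpha^{-1/2}$. On this range, $(\ln\alpha)^2V(x,I)$ is therefore at most a constant times $g(k)^2$. For fixed $k$ it tends to $g(k)^2/2$, again by (17). Dominated convergence gives $J_{\rm N}\sim\pi^2/(8\ln^2\alpha)$. ∎

## VIII. Numerical examples

The table evaluates the sharp bounds on $L/G$ for perfect cancellation.

| Load $\alpha$ | 0.25 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| Strongest-first | 0.061 | 0.226 | 0.704 | 1.204 | 1.704 |
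| Arbitrary order | 0.25 | 0.5 | 1 | 1.5 | 2 |

At the load $\alpha=0.25$ simulated in [1], the strongest-first loss is thus below $6.1\%$ of the gain for every fading law. For imperfect cancellation, $\alpha^*(0.9)\approx1.228$ and $\alpha^*(0.5)\approx1.057$.

**Example 1 (Two classes suffice for a reversal).** Let $\alpha=2$, $\eta=1$, $E_{\min}=0$ and $N_0=1-\varepsilon$. Take $x=1$ on $(0,7/4)$ and $x=1+4\varepsilon$ on $(7/4,2)$. Then $\bar I=1$, and the weaker class is silent under CDMA but transmits under NOMA. Solving (5) and using (15) gives

$$
\frac{J_{\rm C}}{\varepsilon^2}\to2,\qquad
\frac{J_{\rm N}}{\varepsilon^2}\to\frac{1-e^{-7/2}+(4+e^{-7/4})^2(1-e^{-1/2})}4\approx1.956 .
$$

By Lemma 2, the reversal persists when each class is spread over a short interval of gains.

**Example 2 (Theorem 4(b) needs zero minimum power).** Let $\alpha=10$, $\eta=1$, $x\equiv1+\varepsilon$, $\ell=\varepsilon/(1+\varepsilon)$, $h=1$ and $N_0=1-10\varepsilon$. Then $\bar I=1$. Under NOMA, $I=1+\varepsilon v$, where $v'=\max\{1-v,1\}$ and $v(0)=-10$. Thus $v=1-11e^{-t}$ up to $t=\ln11$, and $v=t-\ln11$ afterwards. By (2),

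$$
\frac G{\varepsilon^2}\to\frac{60-\ln11}2\approx28.80,\qquad\frac L{\varepsilon^2}\to\frac{(10-\ln11)^2}2\approx28.90 .
$$

Fix a small $\varepsilon$. By Lemma 2, for any density supported sufficiently close to this single gain, CDMA beats NOMA under every decoding order.

## IX. Conclusion

We have found the exact worst-case ratio of losses to gains when a mean-field uplink moves from CDMA to NOMA, both for strongest-first decoding and over arbitrary orders. With perfect cancellation and some active users, a welfare improvement is guaranteed exactly up to load $\sqrt2-1+\ln(1+\sqrt2)$ in the first case and load $1$ in the second. Weakest-first decoding guarantees an improvement at every load if users may switch off. We have not determined the best constants in Theorem 4(b) and Proposition 1.

## Appendix A: Proof of Theorems 1 and 2

We treat all $\eta\in[0,1]$ together. For $j\ge N_0$, consider

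$$
I_j(t)=j+\eta\int_0^tR(x(s),I_j(s))\,ds .
$$

The integrand is $1$-Lipschitz in $I_j$ and is bounded by the integrable function $hx$. The $n$th iterate of the associated Picard map on $C[0,\alpha]$ has Lipschitz constant at most $\alpha^n/n!$. So there is a unique solution.

By uniqueness, two solutions that meet coincide from then on. Since $R$ is nonincreasing in its second argument,

$$
0\le I_k-I_j\le k-j\qquad(k\ge j).\tag{18}
$$

Hence $Q(j)=\int_0^\alpha R(x,I_j)$ is nonnegative, continuous and nonincreasing. By (3), equilibria correspond exactly to solutions of

$$
j-(1-\eta)Q(j)=N_0 .\tag{19}
$$

The left side is continuous, is at most $N_0$ at $j=N_0$, and has all difference quotients at least $1$. So (19) has exactly one solution. For $\eta=0$ it is equation (4). For $\eta>0$ it is the terminal condition in (5). ∎

## Appendix B: Proof of Lemma 2

Let $\tilde x$ be another profile, and put $\gamma=\max\{1,h\}\|x-\tilde x\|_\infty$. By (1), $|R(x,s)-R(\tilde x,s)|\le\gamma$ for all $s$. For a common initial value $j$, Grönwall's inequality gives $\|I_j-\tilde I_j\|_\infty\le\alpha e^\alpha\gamma$. Consequently,

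$$
|Q(j)-\tilde Q(j)|\le\alpha(1+\alpha e^\alpha)\gamma .
$$

The two roots of (19) differ by at most the same amount, because the left side of (19) has difference quotients at least $1$. By (18), the two equilibrium interference functions differ uniformly by $O(\gamma)$. This includes the CDMA case $\eta=0$.

For small $\gamma$, all arguments of $V$ lie in a fixed compact subset of $(0,\infty)^2$, on which $V$ is uniformly continuous. The utilities therefore converge uniformly as $\gamma\to0$, and so $J_{\rm C},J_{\rm N},G$ and $L$ converge. ∎
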